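# A MULTIPLIER PROOF THAT FIRM NONEXPANSIVENESS OF A PROX MAPPING FORCES CONVEXITY

Claude

*Autonomous unpublished manuscript*

**Abstract**

Rockafellar showed that a proper, lower semicontinuous, prox-bounded function on $\mathbb R^n$ is convex exactly when its prox mapping is firmly nonexpansive. We give a proof from the definitions and one-variable calculus. The convexity inequality is obtained by running the method of multipliers on a trivial constraint and summing two telescoping estimates. No conjugate functions, generalized subgradients or maximal monotonicity are needed. The proof applies to every proper lower semicontinuous function on a real Hilbert space. As a supplement, we give direct proofs of local versions. In particular, for a function on $\mathbb R^n$ that is prox-regular at a critical point, variational convexity there is equivalent to a localized prox mapping being firmly nonexpansive and fixing that point.

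**Keywords:** *prox mappings, firm nonexpansiveness, Moreau envelopes, method of multipliers, variational convexity*

## 1 Introduction

Throughout, $H$ is a real Hilbert space, for instance $\mathbb R^n$, and $f:H\to(-\infty,\infty]$ is lower semicontinuous (lsc) and proper, meaning finite somewhere. For an open convex set $B$ that meets $\operatorname{dom}f$, put

$$\operatorname{prox}^B_f(z)=\operatorname*{argmin}_{u\in B}\{f(u)+\tfrac12|u-z|^2\},\qquad z\in B. \tag{1.1}$$

The choice $B=H$ gives the *prox mapping* $\operatorname{prox}_f$. A mapping $T$ is *firmly nonexpansive* on $B$ if it has exactly one value at each point of $B$ and

$$|T(z)-T(w)|^2+|(I-T)(z)-(I-T)(w)|^2\le|z-w|^2\quad\text{for all }z,w\in B. \tag{1.2}$$

Deleting the second term on the left defines *nonexpansiveness*.

Moreau [6] proved that $\operatorname{prox}_f$ is firmly nonexpansive when $f$ is convex. The main theorem of Rockafellar's paper [12, Theorem 1] adds the converse, for prox-bounded $f$ on $\mathbb R^n$. Our purpose is to give that theorem a simpler proof. Its special case for indicator functions, concerning sets with nonexpansive projections, goes back to Phelps [7].

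The proof in [12] passes through three substantial results. The first represents firmly nonexpansive mappings as resolvents of maximal monotone mappings. The second approximates general subgradients by proximal ones. The third is Poliquin's theorem [8] that monotonicity of $\partial f$ implies convexity of $f$.

The shortest earlier proof we have seen is that of Chen, Wang and Planiden [1, Proposition 4.3 and Corollary 4.4]. It works in $\mathbb R^n$, below the threshold of prox-boundedness, and needs only nonexpansiveness. Subdifferential calculus shows that the conjugate of $g=f+\frac12|\cdot|^2$ has a 1-Lipschitz gradient. Soloviov's theorem [14] on functions with differentiable conjugates then makes $g$ convex, and the duality between smoothness and strong convexity [13, 12.60] makes $f$ convex. In both proofs, the step at which convexity first appears is an appeal to another theorem.

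Several related statements are also known. Wang [15] showed in $\mathbb R^n$ that convexity can be recovered from the Moreau envelope. Luo, Wang and Yang [5] extended Rockafellar's theorem to other notions of nonexpansiveness. Gribonval and Nikolova [2] characterized Lipschitz prox mappings in Hilbert space through weak convexity of a suitably chosen penalty. What we offer is therefore the argument rather than the statement.

The argument begins with the familiar observation that the Moreau envelope is convex when $\operatorname{prox}_f$ is nonexpansive. The difficulty is to get from the envelope back to $f(x)$, because $x$ need not be a value of $\operatorname{prox}_f$. We approach $x$ by such values, feeding the error back into the argument of the mapping:

$$y^0=0,\qquad p^\nu=\operatorname{prox}_f(x+y^\nu),\qquad y^{\nu+1}=y^\nu+x-p^\nu. \tag{1.3}$$

When $x$ lies between two points of $\operatorname{dom}f$, one telescoping sum gives $p^\nu\to x$, and another bounds the averages of $f(p^\nu)$. Lower semicontinuity then yields the convexity inequality. None of the results just listed is used, nor is any compactness argument, separation theorem, fixed-point theorem or variational principle.

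The iteration (1.3) is the method of multipliers of Hestenes [3] and Powell [9] for minimizing $f(u)$ subject to $u=x$. The first telescoping estimate is the usual dual ascent inequality for that method; compare [10]. We have not seen the method used to prove convexity in this way.

The complete proof of the global theorem consists of Propositions 1 and 2 and the proof of Theorem 1. The remaining material is a supplement on the local results of [12]. Two assertions there need adjustment, as the closing examples show.

## 2 Basic properties of envelopes and prox mappings

Both propositions in this section are standard in substance; see [6, 13]. We prove them so that nothing has to be imported. For the global theorem, only $B=H$ is needed.

**Proposition 1** (convexity of the envelope)**.** *Suppose $T=\operatorname{prox}^B_f$ is nonexpansive on $B$, and let $Q=I-T$. Then the finite function*

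$$e(z)=\min_{u\in B}\{f(u)+\tfrac12|u-z|^2\}=f(T(z))+\tfrac12|Q(z)|^2 \tag{2.1}$$

*is convex on $B$, and*

$$e(w)\ge e(z)+\langle Q(z),w-z\rangle\quad\text{for all }z,w\in B. \tag{2.2}$$

**Proof.** By the Cauchy–Schwarz inequality, $Q$ is monotone: $\langle Q(w)-Q(z),w-z\rangle\ge0$. Trying $u=T(z)$ in the minimum for $e(w)$ gives

$$e(w)-e(z)\le\langle Q(z),w-z\rangle+\tfrac12|w-z|^2.$$

Exchanging $z$ and $w$ and then using monotonicity gives

$$e(w)-e(z)\ge\langle Q(z),w-z\rangle-\tfrac12|w-z|^2.$$

Thus $e$ is differentiable with gradient $Q$. Its derivative along any segment is nondecreasing, so $e$ is convex and lies above its tangents. □

**Proposition 2** (the convex case)**.** *If $f$ is convex, then $\operatorname{prox}_f$ is firmly nonexpansive on $H$, and*

$$p=\operatorname{prox}_f(z)\iff f(u)\ge f(p)+\langle z-p,u-p\rangle\ \text{ for all }u. \tag{2.3}$$

**Proof.** Take $a\in\operatorname{dom}f$ and $\delta>0$ such that $f(u)\ge f(a)-1$ when $|u-a|\le\delta$. Convexity gives $f(u)\ge f(a)-1-|u-a|/\delta$ for all $u$, so $F=f+\frac12|\cdot-z|^2$ has a finite infimum. Evaluating $F$ at a midpoint gives

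$$\tfrac18|u-v|^2\le\tfrac12F(u)+\tfrac12F(v)-\inf F.$$

A minimizing sequence is therefore Cauchy, and its limit $p$ is the unique minimizer of the lsc function $F$.

Use convexity of $f$ in $F(p)\le F(p+t(u-p))$, divide by $t$, and let $t\downarrow0$. This yields the inequality in (2.3). Conversely, that inequality gives $F(u)\ge F(p)+\frac12|u-p|^2$.

Finally, let $q=\operatorname{prox}_f(w)$. Adding (2.3) with $u=q$ to its counterpart for $w$ with $u=p$ gives $\langle(z-p)-(w-q),p-q\rangle\ge0$, which is equivalent to (1.2). □

## 3 Main results

**Theorem 1** (global characterization)**.** *For a proper lsc function $f$ on a real Hilbert space $H$, the following are equivalent:*

(a) *$f$ is convex;*

(b) *$\operatorname{prox}_f$ is firmly nonexpansive on $H$;*

(c) *$\operatorname{prox}_f$ is nonexpansive on $H$.*

**Proof.** Proposition 2 gives (a)⇒(b), and (b)⇒(c) is immediate. Assume (c), and take $e$ and $Q$ from Proposition 1 with $B=H$. Fix $x_0,x_1\in\operatorname{dom}f$ and $t\in(0,1)$, and put

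$$x=(1-t)x_0+tx_1,\qquad\alpha=(1-t)f(x_0)+tf(x_1).$$

We must show that $f(x)\le\alpha$. Since $e$ is convex and $e(x_i+y)\le f(x_i)+\frac12|y|^2$ for $i=0,1$, we have

$$d(y):=e(x+y)-\tfrac12|y|^2\le\alpha\quad\text{for all }y\in H. \tag{3.1}$$

Define $p^\nu$ and $y^\nu$ by (1.3), so that $y^{\nu+1}=Q(x+y^\nu)$. By (2.2),

$$\begin{aligned}d(y^{\nu+1})-d(y^\nu)&\ge\langle y^{\nu+1},y^{\nu+1}-y^\nu\rangle-\tfrac12|y^{\nu+1}|^2+\tfrac12|y^\nu|^2\\&=\tfrac12|y^{\nu+1}-y^\nu|^2=\tfrac12|x-p^\nu|^2.\end{aligned} \tag{3.2}$$

Because $d$ is bounded above, summation shows that $p^\nu\to x$. Next, by (2.1) and (3.1),

$$f(p^\nu)=e(x+y^\nu)-\tfrac12|y^{\nu+1}|^2\le\alpha+\tfrac12|y^\nu|^2-\tfrac12|y^{\nu+1}|^2. \tag{3.3}$$

Because $y^0=0$, summation shows that $\sum_{\nu=0}^{N-1}f(p^\nu)\le N\alpha$ for every $N$. Hence $\liminf_\nu f(p^\nu)\le\alpha$, and lower semicontinuity gives $f(x)\le\alpha$. □

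Taking $H=\mathbb R^n$ gives [12, Theorem 1] in full, without the assumption of prox-boundedness. The proof of (c)⇒(a) did not even use completeness of $H$.

We turn to the local supplement. When a whole family of prox mappings is nonexpansive on one set, Proposition 1 suffices without any iteration.

**Theorem 2** (one neighborhood for all parameters)**.** *Let $B\subset H$ be an open convex set meeting $\operatorname{dom}f$. If $\operatorname{prox}^B_{\lambda f}$ is nonexpansive on $B$ for every $\lambda\in(0,1]$, then $f$ is convex on $B$.*

**Proof.** By Proposition 1 applied to $\lambda f$, the functions

$$e_\lambda(x)=\min_{u\in B}\Big\{f(u)+\frac1{2\lambda}|u-x|^2\Big\}$$

are convex on $B$. They lie below $f$, so it suffices to show that $f(x)\le\alpha:=\sup_\lambda e_\lambda(x)$ whenever $x\in B$ and $\alpha<\infty$. The minimizers $p_\lambda$ for $e_\lambda(x)$ satisfy

$$f(p_\lambda)\le\alpha,\qquad e_1(x)+\tfrac12(\lambda^{-1}-1)|p_\lambda-x|^2\le e_\lambda(x)\le\alpha.$$

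Thus $p_\lambda\to x$ as $\lambda\downarrow0$, and lower semicontinuity applies. □

From now on $H=\mathbb R^n$, and $\partial f$ is the general (limiting) subgradient mapping [13, 8.3]. We use only three elementary facts about it. It is determined locally by $f$; it is the usual subdifferential when $f$ is convex; and $z-p\in\partial f(p)$ when $p\in\operatorname{dom}f$ locally minimizes $f+\frac12|\cdot-z|^2$.

We normalize the critical point under study so that $f(0)=0$ and $0\in\partial f(0)$, and write $B_r$ for the open ball of radius $r$ about $0$. The function $f$ is *variationally convex* at $(0,0)$, in the formulation of [12], if there are open convex neighborhoods $U,V$ of $0$, a number $\varepsilon>0$, and a proper lsc convex function $h$ with $h\le f$ on $U$, such that

$$W\cap\operatorname{gph}\partial h=W\cap\operatorname{gph}\partial f\quad\text{for }W=\{(x,y)\in U\times V\mid f(x)<\varepsilon\}, \tag{3.4}$$

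and $h(x)=f(x)$ for the pairs $(x,y)$ in this intersection. It is *prox-regular* at $0$ for $0$ if there are $\varepsilon>0$ and $\lambda\in(0,1]$ such that

$$\begin{gathered}f(u)\ge f(x)+\langle y,u-x\rangle-\frac1{2\lambda}|u-x|^2\\ \text{whenever }u,x,y\in B_\varepsilon,\ y\in\partial f(x),\ f(x)<\varepsilon.\end{gathered} \tag{3.5}$$

Convexity on a ball about $0$ implies variational convexity: let $h$ equal $f$ on a smaller closed ball and $\infty$ elsewhere. Theorem 2 therefore contains the converse assertion of [12, Theorem 2].

The next result corresponds to [12, Theorem 3], with a fixed-point condition made explicit. Its first half follows the argument of [12]. Its second half avoids the characterization of variational convexity by local monotonicity [11], on which [12] relies. A closely related characterization by local convexity of envelopes is due to Khanh, Mordukhovich and Phat [4, Theorem 3.2].

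**Theorem 3** (local characterization at a fixed point)**.** *Let $f$ be proper and lsc on $\mathbb R^n$, with $f(0)=0$ and $0\in\partial f(0)$. If $f$ is variationally convex at $(0,0)$, there is an open ball $B$ about $0$ on which $\operatorname{prox}^B_f$ is firmly nonexpansive with $\operatorname{prox}^B_f(0)=0$. The converse holds if $f$ is prox-regular at $0$ for $0$.*

**Proof.** Assume variational convexity. Then $0\in\partial h(0)$ and $h(0)=0$, so $\operatorname{prox}_h(0)=0$ and $f\ge h\ge0$ on $U$. Choose $r>0$ with $\operatorname{cl}B_{2r}\subset U\cap V$ and $r^2/2<\varepsilon$.

For $z\in B_r$, let $p$ be any minimizer of $f+\frac12|\cdot-z|^2$ over the compact set $\operatorname{cl}B_{2r}$. Comparison with $0$ gives $|z-p|\le|z|$ and $f(p)<\varepsilon$. Thus $p\in B_{2r}$ and $(p,z-p)\in W\cap\operatorname{gph}\partial f$. By (3.4) and (2.3), $p=\operatorname{prox}_h(z)$, and hence $|p|\le|z|<r$. So $\operatorname{prox}^{B_r}_f$ agrees with $\operatorname{prox}_h$ on $B_r$, and Proposition 2 applies.

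For the converse, write $B=B_{2r}$ and take $T,Q,e$ from Proposition 1. Since $T(0)=0$, (1.2) gives $|T(z)|\le|z|$ and $|Q(z)|\le|z|$. For $u,z\in B_r$, the point $u+Q(z)$ lies in $B$, so (2.1) and (2.2) yield

$$f(u)\ge e(u+Q(z))-\tfrac12|Q(z)|^2\ge f(T(z))+\langle Q(z),u-T(z)\rangle.$$

For $u\in\mathbb R^n$, let $h(u)$ be the supremum of the last expression over $z\in B_r$. Then $h$ is proper, lsc and convex, with $h\le f$ on $B_r$. For $z\in B_r$ we have $h(T(z))=f(T(z))$ and $Q(z)\in\partial h(T(z))$, so $T(z)=\operatorname{prox}_h(z)$. In particular $0\in\partial h(0)$, and by (2.3),

$$y\in\partial h(x),\ |x+y|<r\quad\Longrightarrow\quad x=T(x+y),\ \ h(x)=f(x),\ \ y\in\partial f(x). \tag{3.6}$$

Take $\varepsilon\le r$ and $\lambda$ as in (3.5), and form $W$ with $U=V=B_{\lambda\varepsilon/4}$. In view of (3.6), it remains only to show that every $(x,y)\in W\cap\operatorname{gph}\partial f$ belongs to $\operatorname{gph}\partial h$. Put

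$$z=x+\lambda y,\qquad p=\operatorname{prox}_{\lambda h}(z),\qquad v=(z-p)/\lambda\in\partial h(p).$$

Here $|z|<\lambda\varepsilon/2$. Since $\operatorname{prox}_{\lambda h}$ is firmly nonexpansive and fixes $0$, both $|p|$ and $|v|$ are less than $\varepsilon/2$. Hence $h(p)=f(p)$ by (3.6), and

$$f(x)\ge h(x)\ge f(p)+\langle v,x-p\rangle.$$

Add (3.5) with $u=p$, and use $v-y=(x-p)/\lambda$. The result is $0\ge|x-p|^2/(2\lambda)$. Therefore $(x,y)=(p,v)\in\operatorname{gph}\partial h$. □

The first two of the following examples explain why our local statements differ from those in [12]. The third, whose function is taken from Jasper and Wang [16, Example 4.2], serves the same purpose as the two-dimensional example in [12].

**Examples.** *For lsc prox-bounded functions on $\mathbb R$ with $f(0)=0$ and $0\in\partial f(0)$:*

(a) *Variational convexity need not provide a single ball on which $\operatorname{prox}^B_{\lambda f}$ is firmly nonexpansive for all $\lambda\in(0,1]$. In the first part of [12, Theorem 2], the ball must therefore be allowed to depend on $\lambda$.*

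(b) *The condition $\operatorname{prox}^B_f(0)=0$, which is left unstated in [12, Theorem 3], cannot be dropped from the converse in Theorem 3.*

(c) *Neither can prox-regularity be dropped from that converse.*

**Detail.** (a) Let $f(0)=0$ and $f=1$ elsewhere. Then $f$ is variationally convex at $(0,0)$, with $h=|\cdot|$, $U=V=(-1,1)$ and $\varepsilon=\frac12$. Any ball $B$ about $0$ contains $z=\sqrt{2\lambda}$ for small $\lambda$, and then $\operatorname{prox}^B_{\lambda f}(z)=\{0,z\}$. The version with a ball depending on $\lambda$ follows by applying Theorem 3 to $\lambda f$.

(b) Let $f(x)=-x^2$ for $x\ne\frac12$, and $f(\frac12)=-10$. For $B=(-1,1)$, the mapping $\operatorname{prox}^B_f$ is constantly $\frac12$, hence firmly nonexpansive. Condition (3.5) holds with $\varepsilon=\lambda=\frac12$. But $f'$ is strictly decreasing near $0$, which rules out (3.4).

(c) Let $f(x)=|x|(2+\sin(1/x))$, with $f(0)=0$. Since $f\ge|\cdot|$, the mapping $\operatorname{prox}^B_f$ is identically $0$ for $B=(-1,1)$. The derivative $f'$ changes sign arbitrarily near $0$ on the right, so it vanishes at points $x^\nu\downarrow0$, where $0<f(x^\nu)\to0$. Under variational convexity, both $0$ and $x^\nu$ would minimize $h$ for large $\nu$, although $h(x^\nu)=f(x^\nu)>0=h(0)$. □
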